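# Conditional Lower Bounds on Approximation Schemes for Euclidean Capacitated Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract** The traveling salesman problem in $\mathbb R^d$ can be approximated within $1+\epsilon$ in time $2^{O(1/\epsilon^{d-1})}n^{O(1)}$. We show that vehicle capacities raise the exponent $d-1$ to at least $d$. Assume that 3SAT on formulas of size $N$ has no $2^{N^\gamma}$ time algorithm with $\gamma<1$. Then for every fixed $d\ge2$ and $\delta>0$, unit demand vehicle routing in $\mathbb R^d$ with one depot has no approximation scheme running in time $2^{O(1/\epsilon^{d-\delta})}n^{O(1)}$. For $d\ge3$ the bound extends to quasipolynomial time schemes, even if they may exceed the capacity by a factor $1+\epsilon$. In the plane the bound holds for a fleet of $1/\epsilon$ vehicles, and for that fleet size we give an algorithm showing that the exponent 2 is tight.

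**Keywords** Vehicle routing · Approximation schemes · Fine-grained complexity · Geometric algorithms

## 1 Introduction

In the 1990s Arora [3] and Mitchell [19] found polynomial time approximation schemes (PTAS) for the Euclidean traveling salesman problem (TSP). Their methods rest on a small interface between neighboring regions of space. Arora [4] later observed that vehicle routing seems to need a larger one, since something must be recorded about every tour that crosses a boundary. We show that this extra information has a computational price.

**Capacitated vehicle routing problem.** An instance of CVRP consists of a depot and $n$ customers in $\mathbb R^d$, and a capacity $k$. A solution is a set of closed tours through the depot. Each customer is *covered* by one tour that passes through it, and no tour covers more than $k$ customers. OPT denotes the minimum total length. Customers may share a location, although a tiny perturbation would make the customers of our instances distinct.

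**Approximation schemes.** In the plane, a PTAS is known for small capacities [2, 5, 13] and for $k=\Omega(n)$ [5]. Das and Mathieu [11] gave the first scheme for all $k$. It runs in time $n^{\log^{O(1/\epsilon)}n}$ in the plane and remains quasipolynomial in every fixed dimension. They also noted that it can respect a bound $f$ on the number of tours if each tour may cover $(1+\epsilon)k$ customers. The planar running time was improved to $n^{O(\log^6n/\epsilon^5)}$ by Jayaprakash and Salavatipour [15], and to $n^{O_\epsilon(\log\log n)}$ by Sitters [22].

**Lower bounds.** To our knowledge, the best previous lower bound for such schemes in fixed dimension is the one inherited from TSP. Kisfaludi-Bak, Nederlof and Węgrzycki [17] excluded time $2^{o(1/\epsilon^{d-1})}n^{O(1)}$ for TSP under the gap version of the Exponential Time Hypothesis (ETH), and gave a matching algorithm. This left open whether CVRP can be approximated as quickly as TSP.

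Refutations of ETH have recently been claimed (see [6]). Following Bartlmae [6], we use a weaker hypothesis that those claims do not affect.

**Hypothesis (Weak ETH)** There is no $\gamma<1$ such that 3SAT on formulas of size $N$ can be decided in time $2^{N^\gamma}$.

Our reductions are deterministic. They apply to randomized schemes if the hypothesis is assumed for randomized algorithms.

**Our results.** Both lower bounds use a single depot, so they also hold for multiple depots.

**Theorem 1** (Main Theorem—Plane) *Assume weak ETH and let $0<\delta\le1$. No algorithm approximates CVRP in $\mathbb R^2$ within $1+\epsilon$ in time*
$$2^{O(1/\epsilon^{2-\delta})}\cdot n^{O(1/\epsilon^{1-\delta})}.$$
*This holds even when $n\le k/\epsilon$, whether or not solutions are limited to $1/\epsilon$ tours.*

**Theorem 2** (Main Theorem—Higher Dimensions) *Assume weak ETH, and fix $d\ge3$ and $0<\delta\le 1$. No algorithm for CVRP in $\mathbb R^d$ running in time*
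$$2^{(1/\epsilon)^{d-\delta}\log^{O(1)}n}$$
*always outputs tours of total length at most $(1+\epsilon)\mathrm{OPT}$, even if its tours may cover $(1+\epsilon)k$ customers each.*

In particular, under weak ETH the running time $n(\log n)^{O(1/\epsilon^{d-1})}$ of Arora's scheme is unattainable for CVRP in every fixed dimension $d\ge2$. We complement Theorem 1 with an algorithm that respects both the fleet size and the capacity.

**Theorem 3** (Few Vehicles) *Given an instance in $\mathbb R^2$, an integer $f\ge n/k$ and $0<\epsilon\le1/2$, one can compute a solution with at most $f$ tours that is within $1+\epsilon$ of the best such solution, in time $2^{O((f/\epsilon)\log(f/\epsilon))}n^{O(1)}$.*

Thus under weak ETH the optimal exponent of $1/\epsilon$ for $1/\epsilon$ vehicles in the plane is exactly 2.

**Where previous approaches fail.** Lower bounds for TSP send bits along separate wires, and only about $1/\epsilon^{d-1}$ wires fit through a cross section. Loads can carry more information, as in reductions from bin packing. With unit demands, however, a pile of customers can be split between tours for the price of a detour, and a few extra tours create slack in all the others. Das and Mathieu exploit this when they drop customers from overloaded tours. A gap reduction has to survive both repairs.

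**Overview of our approach.** We place about $1/\epsilon^d$ piles at constant distance from each other in a cube of side about $1/\epsilon$. Dense rows of single customers pin the tours to prescribed routes, so that every visit to a pile costs a constant detour. The rows of different tours are almost superimposed, so many tours can share a route without coming closer to any pile. In a near optimal solution, most tours then cover whole piles whose sizes add up to a prescribed value.

In the plane we use $O(1/\epsilon)$ tours, each verifying about $1/\epsilon$ constraints through its load. In higher dimensions we use nearly $1/\epsilon^d$ tours, each verifying one constraint. They travel in nearly $1/\epsilon^{d-1}$ separate bundles, and the tours of a bundle are distinguished by nearly $1/\epsilon$ different pile sizes. The load thus acts as one more coordinate.

**Related techniques.** Dense rows of points go back to the NP-hardness of Euclidean TSP [20] (see also [6]). Bounding length by disjoint balls is the method of control zones and moats [16]. We use Beneš routing [8]; a related grid routing appears in [9]. Our weights adapt constructions of Bose and Chowla [10] and Behrend [7], and weights of these kinds appear in reductions such as [1, 14]. Theorem 3 combines rounded counters [11, 18], cycle canceling [2], and the dropping of intervals [11].

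## 2 Preliminaries

We start from Dinur's nearly linear size PCP, followed by the standard degree reduction.

**Theorem 4** [12, 21] *There are constants $\alpha>0$ and $\Delta$, and a polynomial time map from 3SAT formulas of size $N_0$ to formulas with $N\le N_0\log^{O(1)}N_0$ clauses, with the following properties. Each clause has three literal occurrences, and each variable has at most $\Delta$ occurrences. A satisfiable input gives a satisfiable output. Otherwise every assignment falsifies at least $\alpha N$ clauses of the output.*

We call the output a *gap formula*, and we assume throughout that $N$ is large. Deciding gap formulas in time $2^{O(N^\gamma)}$ with $\gamma<1$ contradicts weak ETH.

**Lemma 1** (Weights) *Given $D,K\ge1$, one can compute in time polynomial in $D+K$ positive integers $\omega_1,\dots,\omega_D\le(2K(D+K))^{K+1}$ such that:*

1. *Distinct multisets of at most $K$ indices have distinct $\omega$-sums.*
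2. *A multiset of more than $K$ indices has a larger sum than any multiset of at most $K$ indices.*

*Proof* Take a prime $p\in[D+K,2(D+K)]$. Let $U=K(pK)^K$ and
$$\omega_j=U+\sum_{i=1}^K(j^i\bmod p)(pK)^{i-1}.$$
A multiset of size $q\le K$ has its sum in $[qU,(q+1)U)$. This gives the second claim and shows that the sum determines $q$. After subtracting $qU$ there are no carries in base $pK$, so the sum also determines the first $q$ power sums of the indices modulo $p$. As $p>K$, Newton's identities determine $\prod_j(x-j)$ over $\mathbb F_p$. As $p>D$, this determines the multiset. $\square$

Write $[b]=\{0,\dots,b-1\}$.

**Lemma 2** (Routing [8]) *For every permutation $\phi$ of $[b]^R$ one can compute, in time polynomial in $b^R$, permutations $\mathrm{id}=\phi_0,\phi_1,\dots,\phi_{2R-1}=\phi$ such that $\phi_{j-1}(z)$ and $\phi_j(z)$ always differ in at most one digit.*

*Proof* The case $R=1$ is trivial. For $R>1$, form a bipartite multigraph with one edge for each $z$, joining the last $R-1$ digits of $z$ to those of $\phi(z)$. It is $b$-regular, so it splits into $b$ perfect matchings. First replace the leading digit of $z$ by the index of its matching. Then route the other digits by induction, separately for each index. Finally correct the leading digit. $\square$

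## 3 The Reduction

Fix $d\ge2$ and an integer $r\ge1$. Hidden constants in Sects. 3–7 depend only on $d$ and $r$. The two main theorems use the same reduction, with different choices of $r$, the bins, the weights, and a length $a$.

> **Algorithm** Reduction
>
> **Input:** A gap formula with $N$ clauses.
>
> 1. Build a token graph and place its edges in a grid (Sect. 3.1).
> 2. Group the nodes into bins and create weighted items (Sect. 3.2).
> 3. Place the items in $\mathbb R^d$ and draw a route for each bin (Sect. 3.3).
> 4. Replace items by piles of customers and routes by rows of customers (Sect. 3.4).
>
> **Output:** A CVRP instance and a target length $\Lambda$.

### 3.1 The Token Graph

**Definition 1** (Token graph) In a *token graph*, each edge $e$ carries a nonempty set $w_e$ of tokens. A node *uses* the tokens carried by its edges, and it has a *demand*, which is a multiset of tokens that it uses. The multiset sum of all demands equals that of all the sets $w_e$. An *orientation* gives each edge to one of its ends. A node is *satisfied* if the sets it receives add up to its demand.

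**Lemma 3** *From a gap formula one can compute in polynomial time integers $b$ and $t=b^r$ with $t^d=\Theta(N)$, and a simple token graph with $\Theta(N)$ nodes, none isolated, such that:*

1. *At each node, the degree plus the size of the demand is at most $K_0=2\Delta+14$. Each token is used by $O(1)$ nodes.*
2. *Each edge has a position in $[t]^d$, and each position has $O(1)$ edges. Each node $v$ has an axis $i(v)$ and an index $j(v)\le r$. The positions of its edges agree except in the $j(v)$-th base $b$ digit of coordinate $i(v)$.*
3. *If the formula is satisfiable, some orientation satisfies all nodes. Otherwise every orientation leaves at least $\beta N$ nodes unsatisfied, where $\beta=\alpha/(2\Delta)$.*

The proof is in Sect. 4. Note that $K_0$ does not depend on $r$.

By greedy coloring, divide the nodes into $O(1)$ *kinds* with two properties. Nodes of one kind have the same pair $(i(v),j(v))$. Nodes that are within distance two, or that use a common token, have different kinds.

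The *line* of $v$ is the line of $[t]^d$ parallel to axis $i(v)$ that contains the positions of its edges. The *track* of $v$ is the pair formed by its line and its kind. There are $O(t^{d-1})$ tracks, each with $O(t)$ nodes.

### 3.2 Bins and Items

Partition the nodes into $m$ *bins*, each contained in one track. The two ends of an edge then lie in different bins.

For each edge $e$ create two *edge items* $e^0,e^1$ at the position of $e$. They *touch* the tracks of the two ends of $e$. For each bin create one more item, its *anchor*, at the position of some edge incident to the bin. The anchor touches only the track of its bin. Let $I$ be the number of items. Each position has $O(1)$ of them.

Suppose that edges and tokens have positive integer weights $\psi$, extended additively to multisets. Item $e^0$ weighs $\psi(e)$, and item $e^1$ weighs $\psi(e)+\psi(w_e)$. The *quota* of bin $B$ is
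$$q_B=\sum_{v\in B}\Big(\psi(\text{demand of }v)+\sum_{e\ni v}\psi(e)\Big).\tag{1}$$
Let $W=2\max_Bq_B+2$. The anchor of $B$ weighs $W-q_B\ge W/2+1$. The edge items weigh $\sum_Bq_B$ in total, so all items together weigh exactly $mW$.

**Definition 2** (Correct set) A set $Y$ of edge items is *correct* for $B$ if it consists of exactly one item of each edge incident to $B$, and for each $v\in B$ the sets $w_e$ with $e\ni v$ and $e^1\in Y$ add up to the demand of $v$.

A correct set weighs $q_B$.

**Lemma 4** *If the formula is satisfiable, the edge items can be partitioned into correct sets, one for each bin. If it is unsatisfiable and some bins are given pairwise disjoint correct sets, then the other bins contain at least $\beta N$ nodes.*

*Proof* Given an orientation satisfying all nodes, put $e^1$ in the bin of the end that receives $e$, and $e^0$ in the bin of the other end.

Conversely, let $v$ be an end of $e$ whose bin has a correct set. Give $e$ to $v$ if that set contains $e^1$, and to the other end if it contains $e^0$. By disjointness, the instructions at the two ends never conflict. Orient the remaining edges arbitrarily. Every node of a bin with a correct set is now satisfied, and Lemma 3 applies. $\square$

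### 3.3 The Layout

Give the items at each position distinct *slots*, out of $O(1)$ slots. Choose an even constant $s$, an even number for each kind, and an odd number for each slot, so that these numbers lie in $[4d,s-4d]$ and are pairwise at least $4d$ apart. Let $a\ge2$ be an even integer, $\mathbf 1=(1,\dots,1)$, and $\rho=\sqrt{d-1}$.

The *box* of position $z$ is $a\mathbf 1+sz+[0,s]^d$. Inside it we use local coordinates in $[0,s]^d$. An item at position $z$ whose slot has number $h$ is placed at the local point $h\mathbf 1$.

**Combs.** Consider a track with axis $i$ whose kind has number $o$. Its *trunk* is the segment parallel to axis $i$ that crosses the $t$ boxes of its line, with all other local coordinates equal to $o$.

For each item touching the track we add a *spur*. Let $h$ be the number of the item's slot. Put $h'=h-1$ for the first track that the item touches, and $h'=h+1$ for the second, if there is one. The spur starts in the item's box, at the trunk point with $i$-th local coordinate $h'$. It changes the other coordinates from $o$ to $h'$, one at a time, and then changes the first coordinate to $h$. It ends at distance exactly $\rho$ from the item.

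The trunk and its spurs form the *comb* of the track, which has length $O(t)$.

**Property 1** *Each item is at distance at least $\rho$ from every comb, at least $\rho+2$ from the combs of tracks it does not touch, and at least $2\rho+1$ from every other item. If $d\ge3$, distinct combs are at distance at least 2.*

*Proof* Each segment of a comb has $d-1$ constant coordinates, and these are even. All coordinates of an item are odd. This gives the first bound.

Items and spurs are at distance at least $4d-1$ from the boundary of their box. Inside an item's box, the constant coordinates of an untouched comb differ from $h$ by at least $4d-1$, and so do the coordinates of any other item. This gives the next two bounds.

Now let $d\ge3$, so that any two segments have a coordinate that is constant on both. At most one comb of each kind enters a box. Hence two combs in one box draw their constant coordinates from disjoint sets of even numbers, and they are at least 2 apart there. Two comb points at distance less than 2 with no common box would both lie on trunks. But trunks of different kinds differ by at least 2 in a common constant coordinate, and trunks of the same kind are parallel and at least $s$ apart. $\square$

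**Routes.** The depot is the origin. Consider a bin whose track has axis $i$. Its trunk begins at a point $p$ with $p_i=a$. Let $p'$ be the projection of $p$ on the hyperplane $x_i=0$. The *route* of the bin goes from the depot to $p'$ along a monotone lattice path in that hyperplane, and then straight to $p$. It walks along the trunk and back, going out and back once on each spur, and returns to the depot the way it came.

Apart from its two traversals of $p'p$, we divide each route into unit *steps* between integer points. Let $S$ be the number of steps of all routes, counted with multiplicity. Then $m,I\le S=O(m(a+t))$. The target length is
$$\Lambda=S+2\rho I+2am=O(m(a+t)).\tag{2}$$

### 3.4 The Customers

Let $\eta=1/(20dS^2)$ and $\theta=1/(10S)$. Number the steps $1,\dots,S$ and translate step $j$ by $j\eta\mathbf 1$. The points of $\eta\mathbb Z^d$ on the translated steps are the *pins*. The ball of radius $\eta/2$ around a pin lies within distance $\theta$ of its original step.

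Parallel steps are translated onto different lines, so two steps share at most one pin. Hence the number $P$ of pins satisfies
$$S-S^2\eta\le\eta P\le2S.\tag{3}$$

Let $Q=2mP$. Put one customer at each pin, and $xQ$ customers at each item of weight $x$. The capacity is $k=WQ+P$, and the number of customers is $n=mWQ+P\le mk$.

**Lemma 5** *If the formula is satisfiable, there is a solution with $m$ tours and length at most $\Lambda+1$.*

*Proof* The tour of a bin follows its route. In place of each step, it moves to the translated step, traverses it, and moves back. This adds at most $2\theta S<1$ over all tours, and every pin is visited. The tour covers the anchor of its bin and the correct set from Lemma 4, each item by a detour of length $2\rho$ from the end of a spur. It therefore covers $WQ$ customers at items and at most $P$ at pins. $\square$

Call a set of items *linked* if it is connected in the graph that joins two items whenever they touch a common track. The converse of Lemma 5 is the following theorem, proved in Sect. 5.

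**Theorem 5** (Structure Theorem) *Let $X\ge0$ and $0\le\mu<1$. Suppose that either*

- *(A) $a=W$, or*
- *(B) $\mu<1/m$ and $X+1<a$.*

*Suppose that tours of total length at most $\Lambda+X$ cover all customers, and that each covers at most $(W+\mu)Q$ of them. Then all but at most $5(X+1)+7\mu m$ bins $B$ can be given pairwise disjoint sets $Y_B$ of edge items, where $Y_B$ weighs $q_B$. If $d\ge3$, then in addition $Y_B$ together with the anchor of $B$ is linked.*

We will always take
$$X=\epsilon(\Lambda+1)+2.\tag{4}$$
On a satisfiable formula, a $(1+\epsilon)$-approximation returns length at most $\Lambda+X-1$. If length at most $\Lambda+X$ is impossible for unsatisfiable formulas, then evaluating the output length and $\Lambda+X$ to constant precision decides the formula.

## 4 Construction of the Token Graph (Lemma 3)

We first build a multigraph. It has a node for each literal of each variable that occurs, and two nodes $C,C'$ for each clause $C$. There is a token for each occurrence and a token for each clause. The edges are as follows.

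- A *variable edge* joins $x$ and $\neg x$. It carries the tokens of all occurrences of $x$ and $\neg x$.
- Let $y$ be an occurrence of a literal $\lambda$ in $C$. Two *links* $\{\lambda,C\}$ and $\{\neg\lambda,C'\}$ carry the token $y$. An *occurrence edge* $\{C,C'\}$ carries $y$ and the token of $C$.
- Two *slack edges* $\{C,C'\}$ carry the token of $C$.

A literal node demands each token of its variable edge once. Both $C$ and $C'$ demand each of the three occurrence tokens of the clause once. In addition, $C$ demands three copies of the clause token and $C'$ demands two. An occurrence token is thus carried and demanded four times, and a clause token five times.

Suppose that an assignment satisfies the formula. Give each variable edge to its false literal. For a true occurrence of $\lambda$ in $C$, give the occurrence edge to $C$, and the links to $\lambda$ and $C'$ respectively. For a false occurrence, reverse these three edges. Node $C$ now has between one and three clause tokens, and the slack edges can complete the demands of both $C$ and $C'$. All nodes are satisfied.

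Conversely, given an orientation, call a literal true if the variable edge is given to its negation. Suppose that $C$, $C'$ and the negations of the literals of $C$ are satisfied. Then $C$ receives the occurrence edge of some occurrence $y$, say of the literal $\lambda$. So $C'$ must get $y$ from its link, and $\neg\lambda$ must get $y$ from the variable edge. Thus $\lambda$ is true. Each node enters this argument for at most $\Delta$ clauses, so an unsatisfiable gap formula forces at least $\alpha N/\Delta$ unsatisfied nodes.

**Placement.** Let $R=rd$, and let $b$ be the least integer with $b^R\ge8N$. Identify $[b]^R$ with $[t]^d$ through base $b$ digits, and put the at most $8N$ nodes at distinct points. Split the edges into $O(1)$ matchings. For each matching, apply Lemma 2 to the permutation that swaps the ends of its edges.

Replace an edge $e$ with one end at $z$ by a path of $2R$ edges, at positions $\phi_0(z),\dots,\phi_{2R-1}(z)$. Each of these edges carries $w_e$, and each inner node demands $w_e$. Since every $\phi_j$ is a permutation, each position gets $O(1)$ edges. The first two claims of the lemma follow.

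The inner nodes of a path are all satisfied exactly when the path is oriented consistently. So an orientation satisfying the whole multigraph extends to the new graph. In the other direction, orient each original edge as its path is oriented, or arbitrarily if the path is inconsistent. An unsatisfied inner node spoils at most two original nodes, so the number of unsatisfied nodes at most doubles. This gives the third claim. $\square$

## 5 Proof of the Structure Theorem (Theorem 5)

### 5.1 Accounting for Length

Draw an open ball of radius $\eta/2$ around each pin, and one of radius $\rho-\theta$ around each item. Let $F(x)=\min_ix_i$, and call $\{x:\theta<F(x)<a-\theta\}$ the *moat*. Every step lies in $\{F=0\}$ or in $\{F\ge a\}$. By Property 1, the balls and the moat are pairwise disjoint. None of them contains the depot.

For each location at which a tour $\pi$ covers customers, fix one visit of $\pi$ to that location. The *core arc* of the visit is the maximal arc of $\pi$ through it that stays inside the ball. Its length is at least the diameter of the ball.

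Call $\pi$ *active* if it covers a customer at an item. An active tour crosses the moat before its first item and again after its last. As $F$ is 1-Lipschitz, these two crossings have total length at least $a'=2(a-2\theta)$. Note that $a\le a'\le2a$.

The *waste* of $\pi$ is its length, minus the diameters of the balls at which it covers customers, minus $a'$ if it is active. The waste is nonnegative, and it is at least the length of $\pi$ outside its core arcs and its two crossings.

Let $Z$ be the total waste and $m'$ the number of active tours. Let $I+\sigma$ be the number of pairs (tour, item) in which the tour covers a customer at the item. The total length equals
$$Z+\eta P+2(\rho-\theta)(I+\sigma)+a'm'.$$
We have $2(\rho-\theta)\ge1$ and $S^2\eta+2\theta I+4\theta m<1$. Equations 2 and 3 therefore give
$$Z+\sigma+a'(m'-m)\le X+1.\tag{5}$$

### 5.2 Counting Clean Tours

The *load* of a tour is the number of customers it covers at items, divided by $Q$. Loads are at most $W+\mu$ and sum to $mW$. Let $u$ be the number of active tours of load at most $W-1$. Then
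$$m'-m\ge-\frac{\mu m}W,\qquad u\le m'(W+\mu)-mW=(m'-m)(W+\mu)+\mu m.$$

In case (A) we get $a'(m'-m)\ge-2\mu m$, and Eq. 5 gives $(m'-m)W\le X+1$. In case (B) we get $m'>m-1$, and Eq. 5 then forces $m'=m$. In both cases,
$$Z+\sigma\le X+1+2\mu m,\qquad u\le2(X+1)+\mu m.\tag{6}$$

An item is *split* if several tours cover its customers. An active tour is *clean* if it covers no part of a split item, its load is exactly $W$, and its waste is less than $1/2$.

At most $\sigma$ items are split, and at most $2\sigma$ tours cover parts of them. The other active tours have integer loads, so all but at most $u$ of them have load $W$. At most $2Z$ tours have waste $1/2$ or more. Thus at most $2\sigma+u+2Z$ active tours are not clean.

Two anchors weigh at least $W+2$, so no tour covers two whole anchors. By Eq. 6, the number of bins whose anchor is not on a clean tour is at most
$$\sigma+(2\sigma+u+2Z)\le5(X+1)+7\mu m.$$
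For every other bin $B$, let $Y_B$ be the remaining items of the clean tour that covers its anchor. These sets consist of edge items, are pairwise disjoint, and weigh $q_B$.

### 5.3 Clean Tours are Linked

Let $d\ge3$. List in order the locations covered by a clean tour, from its first item to its last. The two moat crossings lie outside this part of the tour. So the balls of consecutive locations in the list are at distance less than $1/2$.

The moat is wider than that, so every pin in the list comes from a step on a comb. Since $\theta\le1/10$, Property 1 has three consequences. Two items are never consecutive. Consecutive pins come from the same comb. An item next to a pin touches the track of that pin's comb.

Hence any two successive items of the tour touch a common track, and its items are linked. $\square$

## 6 Proof of Main Theorem 1

Take $d=2$ and $r=1$, so that $t=\Theta(\sqrt N)$. Let each bin consist of all nodes of one track. There are $m=O(t)$ bins, each with $O(t)$ nodes.

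Give all edges and tokens distinct indices $1,\dots,D$, where $D=O(N)$. Let $K=O(t)$ bound the number of edges and tokens, with multiplicity, in any quota (1). Let $\psi$ be the weights of Lemma 1. Then $W=2^{O(t\log t)}$.

**Lemma 6** *Every set $Y$ of edge items of weight $q_B$ is correct for $B$.*

*Proof* By the two parts of Lemma 1, $Y$ has the same multiset of edges and tokens as the quota of $B$. The quota contains each edge incident to $B$ once, and no other edge. So $Y$ consists of one item of each such edge. The nodes of $B$ have the same kind and hence use disjoint sets of tokens. The equality of token multisets therefore holds for each node separately. $\square$

Set $a=2t$, so that $\Lambda=O(t^2)$ and $n=2^{O(t\log t)}$. Let $\epsilon=1/\lceil t/c\rceil$ for a small constant $c>0$. Then $m\le1/\epsilon$ and $n\le k/\epsilon$, and Eq. 4 gives $X+1=O(ct)<a$.

Suppose that the formula is unsatisfiable and that some solution has length at most $\Lambda+X$. Apply case (B) of Theorem 5 with $\mu=P/Q=1/(2m)$. By Lemma 6, all but $O(ct)$ bins have pairwise disjoint correct sets. The other bins contain $O(ct^2)$ nodes. This is less than $\beta N$ when $c$ is small, contradicting Lemma 4.

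Thus a $(1+\epsilon)$-approximation decides the formula. The same holds under a limit of $1/\epsilon$ tours, because the solution of Lemma 5 respects that limit. With the running time stated in the theorem, building and solving the instance takes time
$$2^{O(t^{2-\delta}\log t)}=2^{O(N^{1-\delta/2}\log N)},$$
contradicting weak ETH. $\square$

## 7 Extension to Higher Dimensions

With many more than $1/\epsilon$ tours, a near optimal solution can afford extra tours. These create slack of order $\epsilon k$ per tour, which hides the low order digits of the weights. We therefore need $W$ to be only slightly larger than $t$. Such weights cannot identify an item within the whole grid. They can identify it within one line, and linkedness will confine a tour to one line.

Let $d\ge3$ and let each bin be a single node, so that $m=\Theta(N)$. Put $K=K_0$.

### 7.1 Small Weights

The *color* $\chi(e)\in[b]^r$ of an edge is obtained by adding the $d$ coordinates of its position digit by digit, modulo $b$. Colors have two properties. On an axis-parallel line, the color determines the position. The colors of the edges at a node $v$ agree outside entry $j(v)$.

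Write $\kappa(v)$ for the kind of $v$. The *tag* of an edge $e=\{u,v\}$ consists of the slot of $e^0$ and the set
$$\big\{(\kappa(u),\chi_{j(u)}(e)),\ (\kappa(v),\chi_{j(v)}(e))\big\}.$$
By greedy coloring, give the tokens $O(1)$ further tags, so that tokens used by a common node have different tags. There are $D=O(b^2)$ tags in all. Lemma 1 gives them weights $\omega=O(b^{2K+2})$.

Following Behrend [7], we encode a color together with its squared Euclidean norm:
$$g(e)=\sum_{j=1}^r\chi_j(e)(Kb)^{j-1}+\|\chi(e)\|^2(Kb)^r,\qquad G=Krb^2(Kb)^r.$$
A sum of at most $K$ values of $g$ is less than $G$. It determines both the sum of the colors in $\mathbb Z^r$ and the sum of their squared norms. For an edge $e$ and a token $y$, set
$$\psi(e)=G\,\omega_{\mathrm{tag}(e)}+g(e),\qquad\psi(y)=G\,\omega_{\mathrm{tag}(y)}.$$
Then
$$t\le W=O(b^{r+2K+4})=O\big(t^{1+(2K+4)/r}\big).\tag{7}$$

**Lemma 7** *Let $Y$ be a set of edge items of weight $q_{\{v\}}$. If $Y$ together with the anchor of $v$ is linked, then $Y$ is correct for $\{v\}$.*

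*Proof* We recover in turn the tags, the line, the edges and the tokens.

*Tags.* Separate the two parts of $\psi$, writing the weight of $Y$ as $G\omega_Y+g_Y$ and the quota as $G\omega_v+g_v$. Since $g_v<G$, we have $\omega_Y\le\omega_v$. By the second part of Lemma 1, $Y$ involves at most $K$ tags, counted with multiplicity. So $g_Y<G$ as well, and hence $\omega_Y=\omega_v$ and $g_Y=g_v$.

By the first part of Lemma 1, the two multisets of tags coincide. Let $e_1,\dots,e_q$ be the edges at $v$. Then $Y$ has $q$ items, belonging to edges $e'_1,\dots,e'_q$ with $\mathrm{tag}(e'_\ell)=\mathrm{tag}(e_\ell)$.

*Line.* The item of $e'_\ell$ touches one track of kind $\kappa(v)$ and one of kind $\kappa_\ell$, where $\kappa_\ell$ is the kind of the other end of $e_\ell$. The kinds $\kappa(v),\kappa_1,\dots,\kappa_q$ are distinct, and the anchor touches only the track of $v$. So two of these $q+1$ items can share only a track of kind $\kappa(v)$, and each item touches exactly one such track. Since they are linked, they all touch the track of $v$. Thus every $e'_\ell$ lies on the line of $v$.

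*Edges.* A kind determines the index $j$, so the tags show that $\chi(e'_\ell)$ and $\chi(e_\ell)$ agree in entry $j(v)$. Delete that entry from all colors. The colors of $e_1,\dots,e_q$ become a single vector $x$, and those of $e'_1,\dots,e'_q$ become vectors $x_1,\dots,x_q$. From $g_Y=g_v$ we get $\sum_\ell x_\ell=qx$ and $\sum_\ell\|x_\ell\|^2=q\|x\|^2$. Therefore
$$\sum_\ell\|x_\ell-x\|^2=0.$$
So $e'_\ell$ and $e_\ell$ have the same color. They lie on the same line, so they have the same position. Their tags record the same slot, so $e'_\ell=e_\ell$.

*Tokens.* All tokens in $Y$ and in the demand of $v$ are now known to be used by $v$. Such tokens have distinct tags, so the two multisets of tokens are equal. $\square$

### 7.2 Proof of Main Theorem 2

Choose $r$ so large that
$$\gamma=\Big(1+\frac{2K+4}r\Big)\frac{d-\delta}d<1.$$
This is possible because $K$ does not depend on $r$. Set $a=W$, so that $\Lambda=O(mW)$ and $n=N^{O(1)}$. Let $\epsilon=c/W$ for a small constant $c>0$. Equation 4 gives $X+1=O(cm)$. Also,
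$$(1+\epsilon)k\le(W+\mu)Q\qquad\text{for }\mu=c+1/m.$$

Suppose that the formula is unsatisfiable, and that tours of capacity $(1+\epsilon)k$ cover all customers with length at most $\Lambda+X$. By case (A) of Theorem 5 and Lemma 7, all but $O(cm)$ nodes have pairwise disjoint correct sets. For small $c$ this contradicts Lemma 4.

So an algorithm as in Theorem 2 decides the formula. By Eq. 7, $(1/\epsilon)^{d-\delta}=O(N^\gamma)$. The total time is $2^{N^\gamma\log^{O(1)}N}$, contradicting weak ETH. $\square$

## 8 A Matching Algorithm for Few Vehicles (Theorem 3)

In this section OPT is the optimum with at most $f$ tours. We may assume that $f\le n$ and that $1/\epsilon$ is an integer. It suffices to achieve ratio $1+O(\epsilon)$. We first find tours whose loads are nearly right in every small region, and then repair them with $O(f)$ transfers.

### 8.1 The Dynamic Program

Perturb and scale the instance as in [3, 11], so that the points lie in $\{0,\dots,L\}^2$ with $L=O(n/\epsilon)$ and $\mathrm{OPT}\ge n/\epsilon$. Take a randomly shifted square of side $O(L)$ containing them, and dissect it into $H=O(\log L)$ levels of boxes, down to unit boxes. Put $O(H/\epsilon)$ portals on each side of each box.

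**Theorem 6** [3] *For any tour of such points there is a tour through the same points that crosses each side of each box $O(1/\epsilon)$ times, always at portals, and whose expected length is larger by a factor of at most $1+\epsilon$.*

Call such a tour *light*. We try all shifts. For one of them, the optimal tours can be made light with total length at most $(1+\epsilon)\mathrm{OPT}$, each covering the same customers as before.

Guess the largest box side $\xi$ with $\xi\le\epsilon\,\mathrm{OPT}/f$, and call the boxes of that side *cells*. Let $x_{ij}$ be the number of customers that optimal tour $i$ covers in cell $j$. A tour of length $\ell$ meets $O(1+\ell/\xi)$ cells. Either there is only one cell, or $\xi>\epsilon\,\mathrm{OPT}/(2f)$. In both cases at most $E=O(f/\epsilon)$ of the numbers $x_{ij}$ are positive. In particular, at most $E$ cells contain customers.

**Counters.** Let $\zeta=\epsilon/(fE)$. To *round* a positive number is to decrease it to the nearest power of $1+\zeta/(2H)$, and zero rounds to zero. The *counter* of a tour in a unit box is the rounded number of customers it covers there. In a larger box contained in a cell, it is the rounded sum of the tour's counters in the four children. The counter in a cell then lies between the true number divided by $1+\zeta$ and the true number.

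A counter takes $O(H\log n/\zeta)$ values. We guess all the counters of the optimal tours in the cells. At most $E$ of them are nonzero, so there are $((f/\epsilon)\log n)^{O(f/\epsilon)}$ guesses.

**The table.** For each guess we compute the shortest family of $f$ light tours that covers all customers and has the guessed counters. A table entry for a box specifies Arora's interface for each tour, namely its crossings and how they are paired. For a box contained in a cell, it also specifies the $f$ counters.

In a unit box, each counter allows an interval of integers, and we check that the number of customers is a sum of $f$ allowed values. A tour must visit the point of the box if its counter is positive or if the point is the depot. Larger boxes are handled by enumerating the entries of their children. Each box has $((f/\epsilon)\log n)^{O(f/\epsilon)}$ entries.

Since $(\log n)^x\le x^{2x}+O(n)$ for $x\ge1$, the total time over all guesses is $2^{O((f/\epsilon)\log(f/\epsilon))}n^{O(1)}$.

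For the right guess we obtain tours of total length at most $(1+\epsilon)\mathrm{OPT}$. Their numbers $y_{ij}$ of covered customers have the same support as $x_{ij}$ and satisfy $|x_{ij}-y_{ij}|\le\zeta y_{ij}$.

### 8.2 Restoring the Capacities

Form the bipartite graph on tours and cells with an edge $ij$ of weight $y_{ij}$ whenever $y_{ij}>0$. Let $T$ be a maximum weight spanning forest.

**Lemma 8** *For the right guess there is an integer vector $z$ supported on $T$ such that*
$$|z_{ij}|\le(\epsilon/f)\,y_{ij},\qquad\sum_iz_{ij}=0\ \text{ for all }j,\qquad\sum_j(y_{ij}+z_{ij})\le k\ \text{ for all }i.$$
*Such a vector can be computed in polynomial time, and it has at most $2f$ nonzero entries.*

*Proof* The vector $z=x-y$ satisfies the last two conditions. For each edge $e\notin T$, make $z_e$ zero by alternately adding and subtracting its value around the fundamental cycle of $e$. This preserves all sums at tours and cells. It changes each forest edge $e'$ of the cycle by at most $\zeta y_e\le\zeta y_{e'}$, since $T$ has maximum weight. In the end $|z_{e'}|\le E\zeta y_{e'}=(\epsilon/f)y_{e'}$.

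The three conditions do not mention $x$ and form an integer flow problem, so a solution can be computed. Its support is a forest in which every cell has degree zero or at least two. If the support has $\nu$ edges, it meets at most $\nu/2$ cells. Hence $\nu\le f+\nu/2$. $\square$

Suppose that $z_{ij}<0$. List the $y_{ij}$ customers of tour $i$ in cell $j$ in tour order. The list contains $f/\epsilon$ disjoint blocks of $|z_{ij}|$ consecutive customers. By the triangle inequality, the path through one of these blocks has at most $\epsilon/f$ times the length of the tour. Release the customers of that block, leaving the curve of the tour unchanged.

In each cell, join the released paths into one path. Cut it into consecutive pieces, one with $z_{ij}$ customers for each tour $i$ with $z_{ij}>0$. That tour already visits the cell, so it can cover its piece for the length of the piece plus $O(\xi)$.

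All tours now respect the capacity. The added length is at most
$$2f\cdot\frac\epsilon f(1+\epsilon)\mathrm{OPT}+O(f\xi)=O(\epsilon)\mathrm{OPT}.$$
We return the shortest feasible solution found over all guesses. This proves Theorem 3. $\square$

## 9 Conclusion

Under weak ETH, the schemes of Das and Mathieu cannot be made as efficient as those for TSP. In every fixed dimension $d\ge2$, a running time $2^{O(1/\epsilon^p)}n^{O(1)}$ requires $p\ge d$. For $d\ge3$, neither quasipolynomial dependence on $n$ nor a $1+\epsilon$ violation of the capacity avoids this.

Our bounds concern the dependence on $\epsilon$ and do not exclude a PTAS. We have a matching algorithm only in the plane with $O(1/\epsilon)$ vehicles. Our planar instances use $2^{O((1/\epsilon)\log(1/\epsilon))}$ customers and exact capacities, and we do not know whether Theorem 2 also holds for $d=2$. The obstacle is that combs cross in the plane, so a tour can change track at no cost.

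## References

1. Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA (2014)
2. Adamaszek, A., Czumaj, A., Lingas, A.: PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. In: ISAAC (2009)
3. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45(5), 753–782 (1998)
4. Arora, S.: Approximation schemes for NP-hard geometric optimization problems: a survey. Math. Program. 97, 43–69 (2003)
5. Asano, T., Katoh, N., Tamaki, H., Tokuyama, T.: Covering points in the plane by $k$-tours: towards a polynomial time approximation scheme for general $k$. In: STOC (1997)
6. Bartlmae, S.: Inapproximability of Euclidean Steiner tree. arXiv:2611.24611 (2026)
7. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946)
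8. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press (1965)
9. de Berg, M., Bodlaender, H.L., Kisfaludi-Bak, S., Marx, D., van der Zanden, T.C.: A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. In: STOC (2018)
10. Bose, R.C., Chowla, S.: Theorems in the additive theory of numbers. Comment. Math. Helv. 37 (1962/63)
11. Das, A., Mathieu, C.: A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. Algorithmica 73 (2015)
12. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)
13. Haimovich, M., Rinnooy Kan, A.H.G.: Bounds and heuristics for capacitated routing problems. Math. Oper. Res. 10(4), 527–542 (1985)
14. Jansen, K., Kratsch, S., Marx, D., Schlotter, I.: Bin packing with fixed number of bins revisited. J. Comput. Syst. Sci. 79(1) (2013)
15. Jayaprakash, A., Salavatipour, M.R.: Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. ACM Trans. Algorithms 19(2) (2023)
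16. Jünger, M., Pulleyblank, W.: New primal and dual matching heuristics. Algorithmica 13 (1995)
17. Kisfaludi-Bak, S., Nederlof, J., Węgrzycki, K.: A Gap-ETH-tight approximation scheme for Euclidean TSP. In: FOCS (2021)
18. Lampis, M.: Parameterized approximation schemes using graph widths. In: ICALP (2014)
19. Mitchell, J.S.B.: Guillotine subdivisions approximate polygonal subdivisions. SIAM J. Comput. 28(4), 1298–1309 (1999)
20. Papadimitriou, C.H.: The Euclidean traveling salesman problem is NP-complete. Theor. Comput. Sci. 4(3) (1977)
21. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43(3) (1991)
22. Sitters, R.: An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549 (2025)
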